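# Coding Does Not Beat Distribution Sensitive Hashing: Tight exponents for maximum likelihood classification with one shuffle or a tree index

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to classify a batch of queries into $N$ random classes on $W$ machines. Matched pairs have i.i.d. coordinates with a known distribution on finite alphabets. Distribution sensitive hashing (DSH) solves this problem by sending each point to a few machines. Earlier optimality proofs compare it only with other ways of distributing whole points. We allow arbitrary messages and unlimited computation.

Suppose that $W\le N^{1-\varepsilon}$, that there are at most $N$ queries, and that $\Theta(N)$ of them, but at most half, are matched. Consider an algorithm that uses one shuffle and $o(N)$ bits in all other rounds, and that finds a constant fraction of the matches with $O(N)$ false reports. If few pairs start on the same machine, the shuffle needs a load of $\Omega(N\log N\cdot W^{-1/(1+\rho^*)})$ bits, where $\rho^*$ is the optimal hashing exponent. Hashing attains this up to a factor $W^{\eta}$, for every $\eta>0$, once the dimension is a large enough multiple of $\log N$. As a consequence we obtain lower bounds in bits for one-round Hamming similarity joins, which Beame and Rashtchian asked for. The same method determines the space–query trade-off of tree indexes with arbitrary data-dependent contents, provided that each search decision uses only the query and the current root path.

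## 1 Introduction

Let $x_1,\dots,x_N$ be independent random classes, and let a query $y$ be generated from one of them. As in [1], a class and its query follow a known distribution

$$P(x,y)=\prod_{s=1}^S p(x_s,y_s). \tag{1}$$

When $S$ is a large enough multiple of $\log N$, the generating class is the maximum likelihood (ML) class with high probability, so the task is to find it.

In applications such as peptide identification, classes and queries are so numerous that the work is divided among $W$ machines. The main cost is then the *load*, the number of bits a machine must receive. For $N$ queries, comparing all pairs on a grid of machines takes load $O(N\log N/\sqrt W)$. A hash with exponent $\rho$ reduces this to roughly $N\log N/W^{1/(1+\rho)}$.

Is hashing the best possible method? The TreeDSH lower bound [1, Lemma 3] compares coordinate trees with one another, and Dubiner's bound [3] compares systems of buckets. A message, however, could be a sum of many points, a parity check or a learned summary. Such operations do help elsewhere. For weak correlations, Valiant's algorithm [14] adds points together and runs polynomially faster than every bucketing scheme.

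We prove that coding does not improve the exponents in two general settings. Let $\rho^*$ be the optimal hashing exponent of $p$ (Definition 2).

1. **One shuffle** (Theorem 1 and Corollary 1). Under the assumptions in the abstract, the optimal load is
$$N\log N\cdot W^{-1/(1+\rho^*)} \tag{2}$$
up to a factor $O(W^\eta)$, for every $\eta>0$. The lower bound holds in every dimension. It also holds when all of $\Theta(N)\le N/2$ queries are matched, provided that $\rho^*>0$ and that the class holders and query holders are distinct and do not communicate before the shuffle.

2. **Tree indexes** (Theorem 2 and Corollary 2). Each node may store any function of the database, with a bound on the total length along a path. The query may follow many branches, each on the basis of its own root path. The optimal exponents of the number of nodes stored and visited are those of data-independent hashing, along the entire trade-off.

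Both proofs extract buckets from the algorithm. A short string can be very informative about only a few independent points. A matched pair is rarely recognized unless both of its points are exposed in this sense. Exposure then acts as a randomized bucket, and hypercontractivity applies to it.

Section 2 gives the definitions and Section 3 the hashing algorithm. Section 4 converts messages to buckets. Sections 5 and 6 prove the two lower bounds, and Section 7 evaluates them for binary data.

### 1.1 Related work

TreeDSH [1] and ForestDSH [2] design hashes from the table $p$. The optimal exponents for buckets go back to Dubiner [3]; see also Ahle and Knudsen [4]. Our upper bound is their construction, included to make the comparison self-contained.

Hypercontractivity gives lower bounds for locality sensitive hashing [5, 6] and for data-independent lists of points along the whole space–query trade-off [7]. The trees of [7, 8] are data-dependent. For data-dependent hashing, [9] bounds the exponent of a single hash family with a short description. Cell-probe bounds allow arbitrary contents. They are tight for one or two probes [7, 10], but weaken quickly with more probes. Theorem 2 applies to an entire data-dependent tree with polynomially many probes.

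For parallel similarity joins, Hu, Tao and Yi [13] obtain a load with the term $N/W^{1/(1+\rho)}$, counted in points. Beame and Rashtchian [12] prove lower bounds for one-round algorithms that route each point separately, and ask for a bound on the number of bits received. Beame, Koutris and Suciu [11] prove one-round bounds in bits for equality joins. We know of no earlier bound in bits that reaches the hashing exponent for similarity joins.

The principle that a short string describes few independent items is used in [10, 11]. Our treatment of earlier rounds borrows the rectangle method [17] and resembles density restoration in lifting theorems [19]. Revealing one side of every other pair is a device from information complexity [18].

**Notation.** Logarithms and entropies are natural, while string lengths are in bits. We write $D$ for relative entropy and $[n]=\{1,\dots,n\}$, and we set $0^0=1$.

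## 2 Definitions

**Definition 1 (Model).** The distribution $p$ is on a finite set $\mathcal A\times\mathcal B$. Its marginals $p_X,p_Y$ are positive, and $p\ne p_X\times p_Y$. Their $S$-fold products are $P,P_X,P_Y$.

**Definition 2 (Hashing exponent).** Let $\mathcal H$ be the set of $(\theta_1,\theta_2)\ge0$ such that every distribution $\nu$ on $\mathcal A\times\mathcal B$ satisfies

$$\theta_1D(\nu_X\|p_X)+\theta_2D(\nu_Y\|p_Y)\le D(\nu\|p). \tag{3}$$

This is the hypercontractivity region of $p$ [15, 16], a compact subset of $[0,1]^2$. Define

$$\varphi(a,b)=\max_{\theta\in\mathcal H}(\theta_1a+\theta_2b),\qquad \rho^*=\varphi(1,1)-1.$$

The next lemma is standard. Appendix A contains a proof.

**Lemma 1.** *Let $\theta\in\mathcal H$ and $(x,y)\sim P$.*

*(i) If $F,G$ take values in $[0,1]$, then $\mathbb E[F(x)G(y)]\le(\mathbb EF)^{\theta_1}(\mathbb EG)^{\theta_2}$.*

*(ii) If $V$ is independent of $x$ given $y$, then $I(y;V)-I(x;V)\ge(\theta_1+\theta_2-1)I(y;V)$.*

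**Remark 1.** Part (i) and Hölder's inequality show that a $(P,Q,\alpha,\beta)$-sensitive family in the sense of [1] has $\alpha\le\beta^{\rho^*}$. Thus $\rho^*$ is at most the TreeDSH exponent.

**Definition 3 (Batch instance).** There are $N$ classes, $M\le N$ queries, and a uniformly random matching of size $k\ge1$ between them. Each matched pair has law $P$, and each remaining point has law $P_X$ or $P_Y$, all independently. We write $\pi(j)$ for the class matched to query $j$, with $\pi(j)=\bot$ if there is none.

**Definition 4 (One-shuffle algorithm).** The points are held by *senders*, according to a placement fixed in advance. Let $\gamma$ be the fraction of pairs $(i,j)$ for which $x_i$ and $y_j$ have the same sender. There are $W$ *workers*. All parties have shared randomness and unlimited computing power.

1. The senders run any blackboard protocol of at most $B_1$ bits. Everyone sees the board.
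2. In the *shuffle*, each sender sends workers arbitrary self-delimiting packets, computed from its points and the board. A worker sees the multiset of its packets if their total length is at most the *load* $L\ge3$. Otherwise it sees only an overflow symbol.
3. Each worker receives one more self-delimiting string, which may be any function of the entire input. The expected total length of these strings is $B_2$.
4. Each worker reports some pairs $(i,j)$.

Let $TP$ be the expected fraction of matched pairs that are reported. Let $FP$ be the expected number of false reports, summed over the workers.

Step 3 covers any number of later rounds. If a machine is both a sender and a worker, whatever it keeps of its own input counts as a packet. Taking one sender for all classes and one for all queries allows unlimited communication within each side.

**Definition 5 (Tree index).** An arbitrary procedure builds from $x_1,\dots,x_N$ a rooted tree with at most $s$ nodes, each storing a word. The *history* of a node lists the words and child numbers on its root path, including its own word. It is a string of at most $L$ bits, and it determines the node's number of children.

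The search starts at the root. At each visited node it uses $y$ and that node's history to select any set of children to visit, and to name at most one class. Shared randomness and computation are free.

Let $t$ be the expected number of visited nodes when $y\sim P_Y$ is independent of the classes. In particular, $t$ is at most any worst-case bound on the query cost. Let $TP$ be the probability that a query generated from a uniformly random class causes that class to be named.

Hash tables, the trees of [1], and the data-dependent trees of [7, 8] have this form. Searches that combine words from different branches do not.

## 3 Parallel ML classification by distribution sensitive hashing

A *bucket* is a pair $(A,B)$, where $A$ is a set of class vectors and $B$ is a set of query vectors. The following lemma is proved in Appendix B.

**Lemma 2.** *Fix $a,b\ge0$ and $\eta>0$. There are constants $T_0,C$ with the following property. For $T_0\le T\le\log N$, there are a random bucket $(A,B)$ and a set of "typical" pairs, both depending on only the first $S_0=\lceil C\log N\rceil$ coordinates, such that:*

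1. *$P_X(A)\le e^{-aT}$ and $P_Y(B)\le e^{-bT}$ always hold.*
2. *Every typical pair lies in $A\times B$ with probability at least $e^{-(\varphi(a,b)+\eta)T}$.*
3. *A matched pair is atypical, and an unmatched pair is typical, each with probability at most $N^{-5}$.*

---

**Algorithm 1** Classification with one shuffle

**Inputs:** A batch instance with $S\ge S_0$, a number of workers $W\le N$, and $\eta>0$.

**Outputs:** Matched pairs.

**Step 1:** Set $a=b=1$ and $T=(\log W-2)/(1+\rho^*+\eta)$. Draw an independent bucket for each worker.

**Step 2:** Send the index and the first $S_0$ coordinates of each point to every worker whose bucket contains it.

**Step 3:** Each worker reports the typical pairs among its points.

---

A typical pair is missed by all workers with probability at most $\exp(-e^2)$. Since $Ne^{-T}=N^{\Omega(1)}$, Chernoff's bound shows that with probability $1-o(1)$ every worker gets at most $4Ne^{-T}$ points. Hence, for large $N$,

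$$TP\ge0.99,\quad FP\le1,\quad B_1=B_2=0,\quad L=O\big(N\log N\cdot W^{-1/(1+\rho^*)+\eta}\big). \tag{4}$$

If $T<T_0$, then $W$ is bounded, and sending all the truncated points to one worker gives (4).

## 4 From arbitrary messages to buckets

Let $\mu,\mu'$ be distributions with likelihood ratio $r=\mu/\mu'$, and let $K\ge e^2$. The function $r\log r-r+1$ is nonnegative, and it is at least $\frac12r\log K$ when $r>K$. Its mean under $\mu'$ is $D(\mu\|\mu')$. Therefore

$$\mu(r>K)\le\frac{2D(\mu\|\mu')}{\log K}. \tag{5}$$

In the next lemma, $u$ and $v$ represent messages. The densities $g_X,g_Y$ represent the effect of earlier communication.

**Lemma 3.** *Let $g_X,g_Y$ be probability densities with respect to $P_X,P_Y$, and let $c_X(u\mid x)$, $c_Y(v\mid y)$ be channels with finite outputs. Define measures on $(x,y,u,v)$ by*

$$Q'=P_X(x)P_Y(y)\,g_X(x)g_Y(y)\,c_X(u\mid x)c_Y(v\mid y),$$

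$$P'=P(x,y)\,g_X(x)g_Y(y)\,c_X(u\mid x)c_Y(v\mid y)\,\mathbf 1[g_X(x)\le2,\ g_Y(y)\le2].$$

*For every set $E$ of pairs $(u,v)$, every $K\ge e^2$ and every $\theta\in\mathcal H$,*

$$P'(E)\le4K\,Q'(E)+4\left(\frac{I_{Q'}(x;u)}{\log K}\right)^{\theta_1}\left(\frac{I_{Q'}(y;v)}{\log K}\right)^{\theta_2}. \tag{6}$$

**Proof of Lemma 3.** Say that $u$ *exposes* $x$ if $c_X(u\mid x)>KQ'(u)$, and define exposure of $y$ by $v$ in the same way.

Fix $(u,v)$. In a nonzero term of $P'$ where $x$ is not exposed, $g_X(x)c_X(u\mid x)\le2KQ'(u)$. Summing these terms over $x$ and then over $y$ gives at most

$$2KQ'(u)\sum_yP_Y(y)g_Y(y)c_Y(v\mid y)=2KQ'(u,v).$$

The same bound holds for the terms where $y$ is not exposed. Together they contribute at most $4KQ'(E)$.

The terms where both points are exposed have total mass $4\,\mathbb E_P[F(x)G(y)]$. Here

$$F(x)=\tfrac12\,g_X(x)\,\mathbf 1[g_X(x)\le2]\sum_{u\text{ exposing }x}c_X(u\mid x)\in[0,1],$$

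and $G$ is defined similarly. By (5), $\mathbb EF\le I_{Q'}(x;u)/\log K$, and likewise for $G$. Lemma 1(i) completes the proof. ∎

## 5 Optimality of DSH with one shuffle

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, $W\le N^{1-\varepsilon}$ and $\theta\in\mathcal H$. Put*

$$\omega_X=\frac{L}{\varepsilon N\log N},\qquad\omega_Y=\frac{L}{\varepsilon M\log N}.$$

*(a) If $k\le M/2$, then every one-shuffle algorithm, in every dimension $S$, satisfies*

$$TP\le\gamma+C\left(W\omega_X^{\theta_1}\omega_Y^{\theta_2}+\sqrt{\frac{B_1}{M}}+\frac{B_2+FP}{\varepsilon k\log N}+N^{-\varepsilon/3}\right). \tag{7}$$

*(b) If $k=M\le N/2$, $\gamma=B_1=0$ and $\theta_1+\theta_2>1$, then (7) holds with $\omega_Y$ replaced by $\omega_Y/(\theta_1+\theta_2-1)$.*

Choosing $\theta$ with $\theta_1+\theta_2=1+\rho^*$ gives the converse to (4).

**Corollary 1.** *Fix $p$ and $\varepsilon,\delta>0$. Assume the conditions on $k$, $\gamma$ and $B_1$ of case (a), or those of case (b) together with $\rho^*>0$. Suppose also that*

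$$W\le N^{1-\varepsilon},\quad k=\Omega(N),\quad\gamma\le\delta/2,\quad B_1=o(N),\quad B_2+FP=o(N\log N).$$

*Then $TP\ge\delta$ requires $L=\Omega\big(N\log N\cdot W^{-1/(1+\rho^*)}\big)$.*

**Remark 2.** The condition on $B_2$ cannot be weakened in general. When $S\ge S_0$, a total of $O(N\log N)$ bits lets one worker solve the whole instance.

For the proof we fix all random coins. This is allowed because (7) is linear in $TP$, $B_2$ and $FP$. Set $K=N^{\varepsilon/3}$. We may assume $K\ge e^2$, since otherwise (7) is trivial.

The *view* of a worker consists of the board and what the worker sees in the shuffle. Define its list for query $j$ by

$$\Gamma_{w,j}=\big\{i\in[N]:\ \mathrm{Prob}\big(\pi(j)=i\mid\text{view of }w,\ \pi(1),\dots,\pi(j-1)\big)>1/K\big\}.$$

We regard this list as a function of the view and of $\pi(1),\dots,\pi(j-1)$, and take it to be empty on arguments of probability zero. It has at most $K$ elements. Let $TP_0$ be the expected fraction of matched queries $j$ with $\pi(j)\in\bigcup_w\Gamma_{w,j}$.

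Lemma 4 removes the communication after the shuffle. Lemma 5 controls the communication before it. The difficulty there is that $B_1$ may be much larger than $L$, so a short packet could unlock a large part of the board.

**Lemma 4.** $TP\le TP_0+\dfrac{2(B_2+FP)}{k\log K}$.

**Lemma 5.** *Let Alice and Bob have independent inputs. These contain mutually independent variables $(x_i)_{i\in I}$ and $(y_j)_{j\in J}$, respectively. They run a deterministic protocol of at most $B_1$ bits. For each $w\in[W]$, Alice then computes $U_w$ and Bob computes $V_w$, each with at most $e^L$ possible values.*

*The protocol can be continued so that its full transcript $Z$ has $H(Z)\le2B_1$ and, for every $w$ and every possible $z$,*

$$\sum_{i\in I}I(x_i;U_w\mid Z=z)\le2L,\qquad\sum_{j\in J}I(y_j;V_w\mid Z=z)\le2L. \tag{8}$$

### 5.1 Proof of Lemma 4

Fix a worker $w$, its view, and a candidate string $R$ for Step 3. These determine a set of reports. Let $d_j$ count the reports $(i,j)$ with $i\notin\Gamma_{w,j}$, and let $\chi_j$ indicate that one of these reports is correct.

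Given the view and $\pi(1),\dots,\pi(j-1)$, the number $d_j$ is fixed, and $\chi_j=1$ with probability at most $d_j/K$. So the conditional mean of $K^{\chi_j}e^{-d_j}$ is at most $(1+d_j)e^{-d_j}\le1$. Multiplying over $j$ and using Kraft's inequality gives

$$\mathbb E\sum_R2^{-|R|}\prod_jK^{\chi_j(R)}e^{-d_j(R)}\le1.$$

Keep only the term of the string $R_w$ that is actually received. By Jensen's inequality,

$$\log K\cdot\mathbb E\sum_j\chi_j\le\mathbb E|R_w|+\mathbb E\sum_jd_j.$$

The sum $\sum_j(d_j-\chi_j)$ is at most the number of false reports of $w$, and $\log K-1\ge\frac12\log K$. Summing over the workers, the expected number of correct reports outside the lists is at most $2(B_2+FP)/\log K$. ∎

### 5.2 Proof of Lemma 5

While an inequality in (8) fails for the current transcript, take the first failing one and let its owner announce the corresponding message. A message is announced at most once, so the process ends. Let $\tau$ be the number of announcements. Then

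$$2L\,\mathbb E\tau\ \le\ \sum_{i\in I}I(x_i;Z)+\sum_{j\in J}I(y_j;Z)\ \le\ H(Z)\ \le\ B_1+L\,\mathbb E\tau. \tag{9}$$

The first inequality is the chain rule, because each announcement contributes more than $2L$. The second follows from independence. The third holds because each announcement has conditional entropy at most $L$. Thus $L\,\mathbb E\tau\le B_1$, and so $H(Z)\le2B_1$. ∎

### 5.3 Proof of Theorem 1(a)

Choose a *target* uniformly among the $k$ matched pairs. Then $TP_0$ is the probability that the target is listed. Its two points have the same sender with probability $\gamma$.

Assign each sender to Alice or Bob by a fair coin. If the target's points have different senders, then with probability $1/4$ Alice has its class and Bob has its query.

Fix this assignment. Condition on the indices and vectors of the other $k-1$ matched pairs. There remain $n\ge N/2$ free classes and $m\ge M/2$ free queries, and the target is uniform among the $nm$ free pairs. Let $I$ index Alice's free classes and let $J$ index Bob's free queries. Write $P_{ij}$ for the law of the input when the target is $(i,j)$. Write $Q_0$ for the law under which all free points are independent. We have $TP_0\le\gamma+4\,\mathbb E\Delta$, where

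$$\Delta=\frac1{nm}\sum_{i\in I,\,j\in J}P_{ij}\Big(i\in\bigcup_w\Gamma_{w,j}\Big).$$

When the target query is $j$, the conditioning determines $\pi(1),\dots,\pi(j-1)$. So each $\Gamma_{w,j}$ in this sum is a function of the view alone.

Let $U_w$ be the multiset of packets sent to $w$ by Alice's senders, replaced by an overflow symbol if its length exceeds $L$. Define $V_w$ in the same way for Bob. Each has at most $2^{L+1}\le e^L$ values. Apply Lemma 5 under $Q_0$. All information quantities below refer to $Q_0$. The view of $w$ is a function of $(Z,U_w,V_w)$.

For a transcript $z$, put

$$g_X(x)=\frac{Q_0(x_i=x\mid z)}{P_X(x)},\qquad c_X(u\mid x)=Q_0(U_w=u\mid z,\,x_i=x),$$

and define $g_Y,c_Y$ similarly. The event $Z=z$ is a rectangle. Given $(x_i,y_j)$, the remaining points have the same product law under $P_{ij}$ as under $Q_0$. Therefore

$$P_{ij}(z,x,y,u,v)=Q_0(z)\,P(x,y)\,g_X(x)g_Y(y)\,c_X(u\mid x)c_Y(v\mid y). \tag{10}$$

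Call an outcome *good* if $g_X(x_i)\le2$ and $g_Y(y_j)\le2$. This event does not depend on $w$. For all $g,g'\ge0$,

$$gg'\,\mathbf 1[g\le2,\ g'\le2]\ge1-|g-1|-|g'-1|.$$

Summing (10) and applying Pinsker's inequality gives

$$P_{ij}(\text{not good})\le\sqrt{2I(x_i;Z)}+\sqrt{2I(y_j;Z)}.$$

By (9), $H(Z)\le 2B_1$ and concavity, outcomes that are not good contribute at most $6\sqrt{B_1/M}$ to $\Delta$.

For good outcomes, fix $w$ and $z$. Apply Lemma 3 to (10), with $E$ the event $i\in\Gamma_{w,j}$. The measure $Q'$ is the law of $(x_i,y_j,U_w,V_w)$ under $Q_0$ given $z$.

Each list has at most $K$ elements. So the first terms in (6), summed over $i,j$ and divided by $nm$, give at most $4K^2/n$. The sum of the second terms factors into a sum over $i$ and a sum over $j$. By (8) and concavity, it gives at most

$$4\left(\frac{2L}{n\log K}\right)^{\theta_1}\left(\frac{2L}{m\log K}\right)^{\theta_2}\le576\,\omega_X^{\theta_1}\omega_Y^{\theta_2}.$$

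Average over $z$ and sum over $w$. Since $WK^2/N\le N^{-\varepsilon/3}$,

$$\Delta\le6\sqrt{B_1/M}+8N^{-\varepsilon/3}+576\,W\omega_X^{\theta_1}\omega_Y^{\theta_2}.$$

Lemma 4 now gives (7). ∎

### 5.4 Proof of Theorem 1(b)

Since $\gamma=0$, we may give all classes to Alice and all queries to Bob. Define $U_w,V_w$ as above. If we revealed all other pairs, the target would be the only unknown query, and a checksum could expose it. We therefore reveal only one side of each other pair.

Write $\tilde x_l=x_{\pi(l)}$. The pairs $(\tilde x_l,y_l)$ are i.i.d. and independent of $\pi$. For query $j$, condition on

$$\Omega_j=\big((\pi(l))_{l\ne j},\ y_{<j},\ \tilde x_{>j}\big).$$

By Lemma 1(ii),

$$\begin{aligned}(\theta_1+\theta_2-1)\,I(y_j;V_w\mid\Omega_j)&\le I(y_j;V_w\mid\Omega_j)-I(\tilde x_j;V_w\mid\Omega_j)\\&=H(V_w\mid y_{<j},\tilde x_{\ge j})-H(V_w\mid y_{\le j},\tilde x_{>j}).\end{aligned}$$

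The right side telescopes, so

$$\sum_jI(y_j;V_w\mid\Omega_j)\le\frac{L}{\theta_1+\theta_2-1}. \tag{11}$$

Fix a value of $\Omega_j$. The index $i=\pi(j)$ is uniform among $n=N-M+1\ge N/2$ free classes. Given $i$, the pair $(x_i,y_j)$ has law $P$. All other unrevealed points are independent of this pair and of one another. Thus Lemma 3 applies with $g_X=g_Y=1$.

The conditional laws of Alice's input and of Bob's input do not depend on $i$. So the first terms of (6) average to at most $4K^2/n$. The free classes are independent, so their conditional mutual informations with $U_w$ sum to at most $L$, for every value of $\Omega_j$.

Average (6) over $i$, and then over $\Omega_j$ and $j$, using concavity and (11). Summing over $w$ gives

$$TP_0\le\frac{4WK^2}{n}+4W\left(\frac{L}{n\log K}\right)^{\theta_1}\left(\frac{L}{(\theta_1+\theta_2-1)M\log K}\right)^{\theta_2}.$$

Lemma 4 completes the proof. ∎

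## 6 Tree-wise indexes with arbitrary contents

**Theorem 2.** *For every tree index, every dimension $S$ and every $\theta\in\mathcal H$,*

$$TP\le8\left(\frac LN\right)^{\theta_1}s^{1-\theta_2}\,t^{\theta_2}+\frac{8t}{N}+2^{1-L}. \tag{12}$$

**Corollary 2.** *Fix $0\le\ell<1$ and $0\le\tau\le\sigma$. Consider tree indexes with $L\le N^{\ell+o(1)}$, $s\le N^{\sigma+o(1)}$ and $t\le N^{\tau+o(1)}$. A success probability bounded away from zero requires*

$$\sigma\ge\varphi(1-\ell,\ \sigma-\tau). \tag{13}$$

*If (13) is strict and $S\ge C\log N$ for a suitable constant $C$, then data-independent buckets achieve $TP=1-o(1)$.*

### 6.1 Proof of Theorem 2

The idea is to look at the first node that exposes the true class. The decision to visit that node was made before the class was exposed.

Fix the shared randomness, which is allowed because (12) is concave in $t$. Put $K=e^2<8$. For a history $h$, let $E_h$ be the event that the index contains a node with that history. Define

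$$r_{i,h}(x)=\frac{\mathrm{Prob}(E_h\mid x_i=x)}{\mathrm{Prob}(E_h)}.$$

Say that $h$ *exposes* $i$ if $r_{i,h}(x_i)>K$.

Call $h$ *rare* if $\mathrm{Prob}(E_h)<4^{-L}$. There are fewer than $2^{L+1}$ histories, so some rare history occurs with probability at most $2^{1-L}$. If $h$ is not rare, independence of the classes gives

$$\sum_iD\big(\mathrm{law}(x_i\mid E_h)\,\|\,P_X\big)\le\log\frac1{\mathrm{Prob}(E_h)}\le2L.$$

Hence, by (5),

$$\sum_i\mathrm{Prob}(h\text{ exposes }i\mid E_h)\le2L. \tag{14}$$

A *slot* $e$ is a history $h(e)$ together with one of its child numbers. The root fills an additional slot whose history is empty, occurs always, and exposes nothing. When $E_{h(e)}$ holds, the queries that reach $e$ form a set $Y_e$ that depends only on $e$. With $q_e=\mathrm{Prob}(E_{h(e)})$,

$$\sum_eq_e\le s,\qquad\sum_eq_eP_Y(Y_e)=t. \tag{15}$$

Let $y$ be generated from class $i$. First suppose that $i$ is named at a node whose history $h$ does not expose it. For a given $h$, this has probability at most

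$$K\,\mathrm{Prob}(E_h)\,P_Y(y\text{ reaches }h\text{ and names }i).$$

Summing over $h$ and averaging over $i$ gives at most $Kt/N$.

Otherwise, if the search succeeds and no rare history occurs, take the first exposing node on the successful path. It fills a slot $e$ such that $y\in Y_e$ and $h(e)$ does not expose $i$. Let $\mathcal E_{i,e}$ be the event that the history of the node filling $e$ is not rare and exposes $i$. Put

$$F_{i,e}(x)=\frac{r_{i,h(e)}(x)}{K}\,\mathbf 1[r_{i,h(e)}(x)\le K]\ \mathrm{Prob}(\mathcal E_{i,e}\mid E_{h(e)},\,x_i=x)\in[0,1].$$

The slot contributes at most $Kq_e\,\mathbb E_P[F_{i,e}(x)\mathbf 1_{Y_e}(y)]$. Averaging (14) over the history that fills $e$ gives $\sum_i\mathbb EF_{i,e}\le2L/K\le L$. By Lemma 1(i) and concavity, the contribution averaged over $i$ is at most

$$Kq_e\,(L/N)^{\theta_1}P_Y(Y_e)^{\theta_2}.$$

Hölder's inequality and (15) bound the sum over $e$ by $K(L/N)^{\theta_1}s^{1-\theta_2}t^{\theta_2}$. ∎

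### 6.2 Proof of Corollary 2

We may increase $L$ so that $L\ge\log N$. If $\tau<1$, the last two terms of (12) tend to zero, and comparing exponents gives (13). If $\tau\ge1$, then (13) holds because $\varphi(a,b)\le a+b$.

For the construction, apply Lemma 2 with $a=1-\ell$, $b=\sigma-\tau$, $T=\log N$ and a sufficiently small $\eta$. Give the root $\lceil N^\sigma\rceil$ children with independent buckets. Each child stores the indices and the first $S_0$ coordinates of the classes in its bucket, up to a capacity of $O(N^\ell\log N)$ classes. With high probability no child overflows.

A query visits the children whose buckets contain it, of which there are $O(N^\tau)$ in expectation. It names a stored class that forms a typical pair with it. Since (13) is strict, a typical pair shares a bucket with probability $1-o(1)$. ∎

## 7 Complexity for binary data

**Example 1 (Symmetric noise).** Let $x_s$ be a uniform bit, and let $y_s$ differ from it with probability $0<\xi<1/2$. Put $r=1-2\xi$. The two-function hypercontractivity theorem [20], in the equivalent form (3) [16], states that

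$$\mathcal H=\{\theta\in[0,1]^2:\ (1-\theta_1)(1-\theta_2)\ge r^2\theta_1\theta_2\}.$$

Hence $\rho^*=\xi/(1-\xi)$, and the load in (2) is $N\log N/W^{1-\xi}$.

**Example 2 (Similarity joins).** Fix $c\ge1$ and $0<\xi<\xi'<1/(2c)$. Let $S=C\log N$ with $C$ large, and let $R=\xi'S$. Consider a one-shuffle algorithm for two arbitrary $N$-point sets in $\{0,1\}^S$. It must report each pair at distance at most $R$ with probability at least $1/2$, and no pair at distance greater than $cR$. Assume $W\le N^{1-\varepsilon}$, $\gamma\le1/8$ and $B_1+B_2=o(N)$.

Run it on Example 1 with $M=N$ and $k=\lfloor N/2\rfloor$. Chernoff's bound gives $TP\ge1/2-o(1)$ and $FP\le1$. By Corollary 1,

$$L=\Omega\big(N\log N/W^{1-\xi}\big)\quad\text{bits}.$$

This is a bound of the kind requested in [12], and it holds on instances whose output has linear size. For exact joins ($c=1$), the exponent approaches $1/2$, so the grid algorithm has the optimal exponent even among coded algorithms. For Euclidean distance the same instance applies with $c^2$ in place of $c$.

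**Example 3 (Near neighbor trees).** In Example 1, take $\ell=0$, $\sigma=1+\rho_u$ and $\tau=\rho_q$, with $\rho_u\ge0$ and $0\le\rho_q\le1$. For $v>0$, choose $\theta_1=v/(v+r^2)$ and $\theta_2=1/(1+v)$. Then (13) gives

$$(\rho_q+v\rho_u)(1+r^2/v)\ge1-r^2.$$

Minimize over $v$ and let $\xi$ increase to $1/(2c)$. It follows that a tree index for $c$-approximate Hamming near neighbors in dimension $\omega(\log N)$, with histories of $N^{o(1)}$ bits, must satisfy

$$c\sqrt{\rho_q}+(c-1)\sqrt{\rho_u}\ge\sqrt{2c-1}.$$

This curve is attained in [7], where it is proved optimal for data-independent lists of points. It is therefore also optimal for data-dependent tree indexes with arbitrary contents.

## 8 Conclusion

For factorizable distributions on finite alphabets, we showed that the exponents of distribution sensitive hashing remain optimal when buckets are replaced by arbitrary encodings. This holds for one-shuffle algorithms under the conditions of Corollary 1, and for tree indexes whose search decisions depend on the current path.

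Our bounds do not cover a second full shuffle, or searches that combine words from different branches. The latter include all cell-probe data structures, for which polynomial query lower bounds are a major open problem. Two more accessible questions are whether Theorem 1(b) survives communication before the shuffle, and whether it extends to a perfect matching between classes and queries.

## A Proof of Lemma 1

Inequality (3) extends from $p$ to $P$. To see this, expand $D(\nu\|P)$ by the chain rule and apply (3) to each coordinate given the earlier ones. By convexity, dropping the conditioning on the other side can only decrease each marginal divergence.

For (i), assume $Z=\mathbb E[FG]>0$ and take $\nu=FG\cdot P/Z$. Then

$$D(\nu\|P)=\mathbb E_\nu\log F+\mathbb E_\nu\log G-\log Z.$$

The Gibbs inequality gives $D(\nu_X\|P_X)\ge\mathbb E_\nu\log F-\log\mathbb EF$, and likewise for $G$. Substituting in (3),

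$$\log Z\le\theta_1\log\mathbb EF+\theta_2\log\mathbb EG+(1-\theta_1)\mathbb E_\nu\log F+(1-\theta_2)\mathbb E_\nu\log G.$$

The last two terms are nonpositive.

For (ii), apply (3) to the law of $(x,y)$ given $V$, and average. This gives $\theta_1I(x;V)+\theta_2I(y;V)\le I(y;V)$. Rearrange, using $\theta_1\le1$ and $I(x;V)\le I(y;V)$. ∎

## B Proof of Lemma 2

For $(a,b)\in\mathbb R^2$, let $\psi(a,b)$ be the infimum of $\sum_lc_lD(\nu_l\|p)$ over finite families of distributions $\nu_l$ and weights $c_l>0$ satisfying

$$\sum_lc_lD(\nu_{l,X}\|p_X)\ge a,\qquad\sum_lc_lD(\nu_{l,Y}\|p_Y)\ge b.$$

The function $\psi$ is finite and sublinear, so it is the maximum of the linear functions below it. Such a linear function has nonnegative coefficients, because $\psi$ vanishes on the negative quadrant. It also satisfies (3), by the definition of $\psi$. Hence $\psi\le\varphi$.

Put $\eta_1=\eta/5$. Choose a family for $(a+\eta_1,b+\eta_1)$ with cost at most $\varphi(a,b)+3\eta_1$. Form blocks of $n_l=\lceil c_lT\rceil$ coordinates, and let $n=\sum_ln_l=O(T)$. Round each $\nu_l$ to a type with denominator $n_l$, without enlarging its support. Let $A$ and $B$ require the corresponding marginal type in every block. For large $T$, the method of types gives

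$$P_X(A)\le e^{-aT},\qquad P_Y(B)\le e^{-bT},\qquad P(A\times B)\ge e^{-(\varphi(a,b)+4\eta_1)T}.$$

Place these blocks on a uniformly random ordered tuple of $n$ distinct coordinates in $[S_0]$. This gives property 1.

Call a pair typical if every letter pair $(u,v)$ occurs at least $(1-\eta_2)p(u,v)S_0$ times among its first $S_0$ coordinates. Choose $\eta_2>0$ so small that $(1-2\eta_2)^n\ge e^{-\eta_1T}$, and so that $p_X(u)p_Y(v)<(1-2\eta_2)p(u,v)$ for some $(u,v)$. For large $C$, Chernoff's bound gives property 3.

Increase $C$ until $n\le\eta_2p(u,v)S_0$ for every $(u,v)$ in the support of $p$. When the coordinates of a typical pair are drawn one at a time, each draw yields $(u,v)$ with conditional probability at least $(1-2\eta_2)p(u,v)$. The pair therefore lies in the bucket with probability at least $(1-2\eta_2)^nP(A\times B)$, which gives property 2. ∎
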